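\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Locally Repairable Codes with the Largest Minimum Distance over Fields of Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $[n,k]$ linear locally repairable codes (LRCs) with all symbol locality $r$, where $1<r<k$ and $k/n\le r/(r+1)$. Let $n_1=\lceil n/(r+1)\rceil$ and $n_2=n_1(r+1)-n$. For $n_1>n_2$, Wang and Zhang determined the largest possible minimum distance $d$ and attained it over a field with $2^{n_1r}$ elements, a number exponential in $n$. First, for all their parameters, we attain the same distance by explicit codes over a suitably chosen field of size $n^{O(\min\{d/r+1,\,r\})}$, which is at most $n^{O(\sqrt d)}$. If moreover $r\lceil k/r\rceil-k\ge\lceil k/r\rceil$, a field of polynomial size suffices, and the size is quadratic for fixed $r$. Then we remove the condition $n_1>n_2$. The largest possible minimum distance is always attained over some field of size $2^{O(n^{7/8}\log n)}$, and over some field of polynomial size when $n/r$ is bounded. These last two statements are existence results.
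\end{abstract}

\section{Introduction}
An erasure code in a distributed storage system has two tasks. It must survive many simultaneous node failures, and it must rebuild a single failed node cheaply. The first ability is measured by the minimum distance. The second is measured by the \emph{locality} \cite{GHSY}: a linear code has locality $r$ if each coordinate is a linear combination of at most $r$ other coordinates. We call such a code a \emph{locally repairable code} (LRC). Throughout, $1<r<k$ and $k/n\le r/(r+1)$, the latter being necessary for an $[n,k]$ LRC to exist \cite{TB}. Write
\[
n_1=\Big\lceil\frac n{r+1}\Big\rceil,\quad n_2=n_1(r+1)-n,\quad k_1=\Big\lceil\frac kr\Big\rceil,\quad k_2=k_1r-k .
\]
Gopalan et al.\ \cite{GHSY} proved that the minimum distance of an LRC is at most
\[
d^*=n-k-k_1+2 .
\]

Let $D(n,k,r)$ be the largest minimum distance of an $[n,k]$ LRC over any finite field. The codes of Tamo and Barg \cite{TB} and their shortenings \cite{ZY,KBTY} need only small fields. They reach $d^*$ if $n_2\le k_2$, and $d^*-1$ otherwise. Hence $D(n,k,r)\in\{d^*-1,d^*\}$. Song et al.\ \cite{Song} found parameters with $n_2>k_2$ for which $d^*$ can still be reached. Wang and Zhang then settled the whole range $n_1>n_2$, which contains all $r\le\sqrt n-1$.

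\begin{theorem}[\cite{WZ}]\label{ThmWZ}
Suppose $n_1>n_2$. Let $\mu=n_1-n_2$ and $n_1=\lambda\mu+\nu$ with $0\le\nu<\mu$, and put $\Psi(x)=xr+\max\{\lceil\frac x{\lambda+1}\rceil,\lceil\frac{x-\nu}\lambda\rceil\}$. Then
\[
D(n,k,r)=n-k+1-\max\{x\in[n_1]:\Psi(x)-x<k\},
\]
and an explicit LRC over $\F_{2^{n_1r}}$ has this minimum distance.
\end{theorem}

Later, Khabbazian \cite{Kha} reduced the computation of $D(n,k,r)$ for all parameters to a problem on multigraphs, and obtained optimal codes by random choice over fields of size $O(n^{d^*})$. See also the joint version with M\'edard \cite{KM}. Further cases, for a more general notion of locality, are treated in \cite{West,Cai}. As far as we know, the best field size known for all parameters is still exponential in $n$, even in the range of Theorem \ref{ThmWZ}.

\subsection{Our Contribution}
Let $Q(n,k,r)$ be the size of the smallest field over which an $[n,k]$ LRC with minimum distance $D(n,k,r)$ exists. Implied constants are absolute unless stated otherwise.

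\begin{theorem}\label{ThmMain}
Let $1<r<k$, $k/n\le r/(r+1)$ and $d=D(n,k,r)$.
\begin{itemize}
\item[(a)] If $n_1>n_2$, then $Q(n,k,r)\le n^{O(\min\{d/r+1,\,r\})}\le n^{O(\sqrt d)}$.
\item[(b)] If $k_2\ge k_1\lceil n_2/n_1\rceil$, then $Q(n,k,r)\le n^{O(1)}$, and $Q(n,k,r)=O(n^2)$ for fixed $r$.
\item[(c)] In all cases, $Q(n,k,r)\le n^{O(\min\{r,\,n_1^7\})}\le 2^{O(n^{7/8}\log n)}$.
\end{itemize}
The codes in (a) and (b) are explicit.
\end{theorem}

Part (a) has the hypothesis and the distance of Theorem \ref{ThmWZ}. It shortens a symbol from $n_1r=\Theta(n)$ bits to $O(\sqrt d\log n)$ bits, and it gives a field of polynomial size whenever $d=O(r)$. Part (c) also covers the parameters for which the value of $D(n,k,r)$ is unknown, although it does not determine that value. Most of our constructions require the order of a base field to satisfy a congruence, so the characteristic cannot be prescribed freely.

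\subsection{Related Work}
We take the multigraph description of repair groups from \cite{Kha}, and the use of multiplicative cosets from \cite{TB}. Rank-metric codes \cite{Gab} were used for LRCs in \cite{Sil,WZ} with length about $n$. We use one of length $O(d/r+1)$, which is made possible by the rank estimate in Lemma \ref{LemKey}.

Mart\'inez-Pe\~nas and Kschischang \cite{MPK} obtained fields of size about $n_1^r$ for disjoint repair groups from linearized Reed--Solomon codes \cite{MP}. Certain intersecting groups are treated in \cite{MPL}. Proposition \ref{PropLRS}, which we need when $d$ is large, is a direct application of their method. The proof of Lemma \ref{LemQuad} is modelled on the norm argument behind those codes. Han, Yildiz and Hassibi \cite{HYH} study general support constraints on parity checks, and note that the GM-MDS theorem does not directly give small fields outside the MDS case. Finally, choosing one point at which a whole class of polynomials is nonzero, as in Proposition \ref{PropFew}, is a standard device from identity testing \cite{HS}.

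\subsection{Organization}
Section \ref{SecPre} describes repair groups and isolates the hard parameters. Section \ref{SecExp} gives the explicit constructions. Section \ref{SecAll} treats $n_1\le n_2$ and completes the proof of Theorem \ref{ThmMain}. Section \ref{SecCon} concludes the paper. Two lemmas are proved in the appendices.

\section{Repair Groups and Parity Checks}\label{SecPre}
Define
\begin{equation}\label{EqPar}
w=n_1-k_1,\qquad z=d^*-2=w(r+1)-(n_2-k_2),\qquad h=n-k-n_1=z-w .
\end{equation}
Our assumptions give $0\le n_2\le r$, $0\le k_2<r$, $k_1\ge2$ and $h\ge0$. Since $h=wr-(n_2-k_2)$, also $w\ge0$.

We regard a vector as a function on a set $\Omega$ of $n$ coordinates, and write $\one_T$ for the indicator of $T$. When the coordinates are labelled by distinct field elements, a polynomial is identified with its vector of values.

If $b\mid q-1$, then $\Gamma_b$ denotes the subgroup of order $b$ of $\F_q^*$. The function $x^b$ is constant on each coset of $\Gamma_b$ and takes different values on different cosets. For $b\le n^2$ let $q(b)$ be the least prime congruent to $1$ modulo $4bn$. By Linnik's theorem \cite{Lin}, $q(b)\le n^{O(1)}$. In $\F_{q(b)}^*$ the group $\Gamma_b$ has at least $4n$ cosets.

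\subsection{A Criterion for the Minimum Distance}
\begin{lemma}\label{LemCrit}
Let $\mathcal H\subseteq\F^\Omega$ be a subspace of dimension at most $n-k$. Suppose that
\begin{itemize}
\item[(1)] $\mathcal H$ contains vectors $\ell_1,\dots,\ell_{n_1}$ of weight at most $r+1$ whose supports cover $\Omega$;
\item[(2)] $\mathcal H|_E=\F^E$ for every $E\subseteq\Omega$ with $|E|=z+1$.
\end{itemize}
Then every $k$-dimensional subcode of $\mathcal H^\perp$ is an LRC with minimum distance $d^*$.
\end{lemma}
\begin{proof}
Locality follows from (1). By (2), a codeword supported on $z+1$ coordinates is zero. So the distance is at least $z+2=d^*$, which is also an upper bound.
\end{proof}

We call the $\ell_i$ \emph{local checks} and denote their span by $\mathcal L$.

\begin{definition}
The triple $(n,k,r)$ is \emph{critical} if $D(n,k,r)=d^*$ and $n_2>k_2$.
\end{definition}

For a critical triple, (\ref{EqPar}) gives $w=\lceil(d^*-2)/(r+1)\rceil$ and $w\ge1$. All other triples are covered by the codes of \cite{TB,ZY,KBTY}. We recall the argument.

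\begin{proposition}\label{PropTB}
If $(n,k,r)$ is not critical, an explicit LRC over $\F_{q(r+1)}$ attains $D(n,k,r)$.
\end{proposition}
\begin{proof}
Let $\Omega$ consist of $n$ elements of $n_1$ cosets of $\Gamma_{r+1}$. Let $\mathcal H$ be spanned by the indicators of these cosets and by the $x^a$, where $a$ runs over the first $h$ positive integers not divisible by $r+1$. Then $\mathcal H$ contains all polynomials of degree at most $h+\lfloor h/r\rfloor$. So a $k$-dimensional subcode of $\mathcal H^\perp$ is an LRC of distance at least $h+\lfloor h/r\rfloor+2$. This number is $d^*$ if $n_2\le k_2$, and $d^*-1$ otherwise.
\end{proof}

\subsection{From Multigraphs to Repair Groups}
A loopless multigraph on the vertex set $[n_1]$ with $n_2$ edges is \emph{admissible} if every $k_1$ vertices span at most $k_2$ edges.

\begin{theorem}[{\cite[Theorem 1]{Kha}}]\label{ThmKha}
$D(n,k,r)=d^*$ if and only if an admissible multigraph exists.
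\end{theorem}

Given an admissible multigraph, take one coordinate for each edge and $r+1-\deg(i)\ge1$ \emph{private} coordinates for each vertex $i$. This gives $n$ coordinates. The \emph{group} $S_i$ consists of the private coordinates of $i$ and the edges at $i$, so $|S_i|=r+1$. Any $k_1$ groups cover at least $k_1(r+1)-k_2=k+k_1$ coordinates.

For $J\subseteq[n_1]$ let $U(J)=\Omega\setminus\bigcup_{i\notin J}S_i$. It consists of the private coordinates of $J$ and the edges inside $J$. If $|J|=w$, then $|U(J)|\le n-k-k_1=z$. Removing a vertex from $J$ removes at least one coordinate from $U(J)$. Therefore
\begin{equation}\label{EqU}
|U(J)|\le h+|J|\qquad\text{for }|J|\le w .
\end{equation}

\section{Code Constructions When $n_1>n_2$}\label{SecExp}
The repair groups in \cite{WZ} form sunflowers. We arrange them along paths instead, so that every group shares at most two coordinates and every coordinate lies in at most two groups.

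\begin{lemma}\label{LemPath}
Suppose $n_1>n_2$ and $D(n,k,r)=d^*$. Then the disjoint union of $\nu$ paths with $\lambda+1$ vertices and $\mu-\nu$ paths with $\lambda$ vertices is admissible.
\end{lemma}
\begin{proof}
The graph has $n_1$ vertices and $n_1-\mu=n_2$ edges. By Theorem \ref{ThmWZ}, $\Psi(k_1)-k_1\ge k$, that is,
$\max\{\lceil\frac{k_1}{\lambda+1}\rceil,\lceil\frac{k_1-\nu}\lambda\rceil\}\ge k_1-k_2$.
If $k_1$ vertices meet exactly $c$ paths, then $k_1\le\min\{c(\lambda+1),c\lambda+\nu\}$. Hence $c\ge k_1-k_2$, and these vertices span at most $k_1-c\le k_2$ edges.
\end{proof}

\subsection{An Explicit Code over a Field of Size $n^{O(d/r+1)}$}
In this subsection $(n,k,r)$ is critical, $n_1>n_2$ and $r\ge5$. Put $b=r-1\ge4$, and let $q>n$ be a prime power with $q\equiv1\pmod b$. We use the graph of Lemma \ref{LemPath}.

\emph{Step 1.} Orient each path. For a vertex $i$, let $y_i^-$ be its incoming edge and $y_i^+$ its outgoing edge. Where such an edge is missing, use a private coordinate of $i$ in its place, with $y_i^-\ne y_i^+$. Call these coordinates \emph{links}, and let $Y$ be the set of links. Then $S_i=A_i\cup\{y_i^-,y_i^+\}$, where $A_i$ consists of $b$ private coordinates. Put $A=\bigcup_iA_i$.

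Label the sets $A_i$ by distinct cosets of $\Gamma_b$, and the links by distinct remaining elements of $\F_q^*$. This is possible because $q>n$. Let $\gamma_i$ be the value of $x^b$ on $A_i$.

Put $\epsilon=z-wb$. By (\ref{EqU}), if $|J|=w$ then $U(J)$ contains at most $\epsilon$ links. In particular $\epsilon\ge0$, and $\epsilon<2w$ by (\ref{EqPar}). Each further vertex adds at most two links. So for every $J\subseteq[n_1]$,
\begin{equation}\label{EqLinks}
|U(J)\cap Y|\le\epsilon+2\max\{0,|J|-w\}.
\end{equation}

\emph{Step 2.} Let $\K=\F_{q^3}$, choose $\theta\in\K\setminus\F_q$, and define the local checks
\[
\ell_i=\one_{A_i}+\theta\,\one_{\{y_i^-\}}+\theta^2\,\one_{\{y_i^+\}} .
\]

\emph{Step 3.} Note that $z\ge wb\ge4w$. Let $\mathcal R$ be the $\K$-span of the $x^a$, where $a$ runs over the first $z-3w$ positive integers not divisible by $b$. Let $\tau$ be the largest of these exponents. Since $\lfloor z/b\rfloor\le w+\epsilon/b\le3w$, we have $\tau\le z$. Let $e_0,\dots,e_{3w}$ be the $3w+1$ integers in $[0,z]$ that are not exponents of $\mathcal R$.

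The next lemma is the main point of the construction.

\begin{lemma}\label{LemKey}
For every $E\subseteq\Omega$ with $|E|=z+1$, the image of $\mathcal L$ in $\K^E/\mathcal R|_E$ has dimension at least $w+1$.
\end{lemma}
\begin{proof}
See Appendix \ref{AppKey}.
\end{proof}

\begin{construction}\label{CnsMain}
Let $\F=\F_{q^{9w+3}}$ and let $\beta_0,\dots,\beta_{3w}$ be a basis of $\F$ over $\K$. Define
\[
\phi_t=\sum_{j=0}^{3w}\beta_j^{q^{3t}}x^{e_j},\qquad0\le t<2w .
\]
Let $\mathcal H$ be the $\F$-span of $\mathcal L$, $\mathcal R$ and the $\phi_t$, and let $\mathcal C$ be a $k$-dimensional subcode of $\mathcal H^\perp$.
\end{construction}

\begin{theorem}\label{ThmPath}
Let $(n,k,r)$ be critical with $n_1>n_2$ and $r\ge5$. For every prime power $q>n$ with $q\equiv1\pmod{r-1}$, Construction \ref{CnsMain} gives an $[n,k,d^*]$ LRC over $\F_{q^{9w+3}}$, where $w=\lceil(d^*-2)/(r+1)\rceil$.
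\end{theorem}
\begin{proof}
We have $\dim\mathcal H\le n_1+(z-3w)+2w=n-k$, and condition (1) of Lemma \ref{LemCrit} holds. Let $|E|=z+1$. By interpolation, $x^{e_0},\dots,x^{e_{3w}}$ form a basis of $\K^E/\mathcal R|_E$. Use it to identify this quotient with $\K^{3w+1}$. By Lemma \ref{LemKey}, the image of $\mathcal L$ contains a subspace $V\subseteq\K^{3w+1}$ of dimension $w+1$. The entries of any vector in the $\F$-span of $V$ generate a $\K$-space of dimension at most $w+1$.

A nontrivial $\F$-linear combination of the $\phi_t$ has coordinates $(L(\beta_j))_j$, where $L(x)=\sum_{t<2w}c_tx^{q^{3t}}$ is a nonzero polynomial. The map $L$ is $\K$-linear and its kernel has dimension at most $2w-1$. So the $L(\beta_j)$ generate a $\K$-space of dimension at least $w+2$.

Hence the $2w$ vectors $\phi_t$ are independent modulo the $\F$-span of $V$. Together with $V$ they span $\F^{3w+1}$, and condition (2) follows.
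\end{proof}

\subsection{The Case of Large Distance}
When $w\ge2r$ the paths are short, and we can use linearized Reed--Solomon codes. We need the following property \cite[Theorem 4]{MP}, \cite[Corollary 1 and Proposition 1]{MPK}. Let $q>g$, $m\ge\max_jr_j$ and $k\le r_1+\dots+r_g$. There are explicit $k\times r_j$ matrices $D_j$ over $\F_{q^m}$ such that $(D_1B_1|\cdots|D_gB_g)$ has rank $k$ whenever the $B_j$ are matrices over $\F_q$ with $r_j$ rows and $\sum_j\operatorname{rank}B_j\ge k$.

\begin{proposition}\label{PropLRS}
Let $(n,k,r)$ be critical with $n_1\ge2n_2$. For every prime power $q>n_1$ there is an explicit $[n,k,d^*]$ LRC over $\F_{q^{2r-1}}$.
\end{proposition}
\begin{proof}
Here each of the $\mu$ paths of Lemma \ref{LemPath} has one or two vertices. On the coordinates of the $j$th path, take the code over $\F_q$ defined by the checks $\one_{S_i}$. Let $B_j$ be a generator matrix of it. Its dimension $r_j$ is $r$ or $2r-1$, and $\sum_jr_j=n-n_1\ge k$. Consider the code generated by $(D_1B_1|\cdots|D_\mu B_\mu)$, which has locality $r$.

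Let $T\subseteq\Omega$ have size $k+k_1-1$. Let $\delta_j$ be the dimension of the space of combinations of the checks of the $j$th path that are supported in $T$. If $\delta_j=1$, then $T$ contains at least $r+1$ coordinates of that path. If $\delta_j=2$, it contains all of them. So if $\sum_j\delta_j\ge k_1$, some $k_1$ groups cover at most $|T|$ coordinates, contrary to admissibility.

Thus the ranks of the matrices $B_j$ restricted to $T$ add up to $|T|-\sum_j\delta_j\ge k$, and the generator matrix has rank $k$ on $T$. The distance is therefore at least $n-|T|+1=d^*$.
\end{proof}

\subsection{A Quadratic Extension When $k_2$ Is Large}
This subsection does not require $n_1>n_2$. Put $\delta=\lceil n_2/n_1\rceil$, $b=r+1-\delta$ and $m=n_1\delta-n_2$. Then $n=n_1b+m$ and $0\le m<n_1$. Assume $k_2\ge k_1\delta$. By (\ref{EqPar}),
\begin{equation}\label{EqRoom}
z-wb=w\delta-n_2+k_2\ge m .
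\end{equation}

Let $q>2n+b$ be an odd prime power with $q\equiv1\pmod b$, and let $\xi$ generate $\F_q^*$. For $i\in[n_1]$ put $a_i=\xi^i$ and $A_i=a_i\Gamma_b$, and let $A=\bigcup_iA_i$. Since $2n_1<(q-1)/b$, these cosets are distinct and no $a_i^{-1}$ lies in $A$. Let $\Omega=A\cup\{y_1,\dots,y_m\}$ with new coordinates $y_i$. Choose a nonzero $\theta\in\F_{q^2}$ with $\theta^q=-\theta$. For $f\in\F_{q^2}[x]$ define the vector $\hat f$ by
\[
\hat f(x)=f(x)\quad(x\in A),\qquad\hat f(y_i)=f(a_i^{-1})+\theta f(a_i)\quad(i\in[m]).
\]

\begin{lemma}\label{LemQuad}
If $f\ne0$ and $\deg f\le z$, then $\hat f$ has at most $z$ zero coordinates.
\end{lemma}
\begin{proof}
Suppose $\hat f$ vanishes on a set $E$ of size $z+1$ that contains exactly $j$ of the $y_i$. Then $f=\Pi u$, where $\Pi=\prod_{a\in E\cap A}(x-a)\in\F_q[x]$, $u\ne0$ and $\deg u\le j-1$. Let $\bar u$ be obtained by raising the coefficients of $u$ to the $q$th power, and put
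\[
N(x)=u(x)\bar u(x^{-1})+\bar u(x)u(x^{-1}).
\]
If $y_i\in E$, then $u(a_i^{-1})=c\theta u(a_i)$ with $c=-\Pi(a_i)/\Pi(a_i^{-1})\in\F_q$. Taking $q$th powers gives $\bar u(a_i^{-1})=-c\theta\bar u(a_i)$. Hence $N(a_i)=N(a_i^{-1})=0$. The polynomial $x^{j-1}N(x)$ has degree at most $2j-2$ and has $2j$ distinct roots, so $N=0$.

Write $u=(x-1)^ev$ with $v(1)\ne0$. Divide $N$ by $(x-1)^e(x^{-1}-1)^e$ and set $x=1$. This gives $2v(1)^{q+1}=0$, a contradiction.
\end{proof}

\begin{theorem}\label{ThmQuad}
Let $\delta=\lceil n_2/n_1\rceil$ and $b=r+1-\delta$, and suppose $k_2\ge k_1\delta$. For every odd prime power $q>2n+b$ with $q\equiv1\pmod b$, there is an explicit $[n,k,d^*]$ LRC over $\F_{q^2}$.
\end{theorem}
\begin{proof}
Let $\mathcal M=\{\hat f:\deg f\le z\}$. By Lemma \ref{LemQuad}, $\dim\mathcal M=z+1$ and $\mathcal M$ satisfies condition (2) of Lemma \ref{LemCrit}.

Put $g=\prod_{i\le m}(x-a_i^{-1})$, which has no root in $A$. Let $\ell_i$ equal $g$ on $A_i$, equal $\theta g(a_i)$ at $y_i$ if $i\le m$, and vanish elsewhere. These vectors satisfy condition (1); note that $m=0$ if $\delta=0$.

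For $0\le t\le w$ the polynomial $f=gx^{bt}$ has degree at most $z$ by (\ref{EqRoom}), and $\hat f=\sum_ia_i^{bt}\ell_i$. So $\dim(\mathcal M\cap\mathcal L)\ge w+1$. Therefore $\mathcal H=\mathcal M+\mathcal L$ has dimension at most $z+1+n_1-(w+1)=n-k$, and Lemma \ref{LemCrit} applies.
\end{proof}

\subsection{Improvements of the Field Size}
The following family compares Theorem \ref{ThmPath} with the earlier methods.

\begin{example}
Let $r\ge5$, $n=2r^2+r$ and $k=(r-1)(2r-1)$. Then $n_1=2r$, $n_2=r$, $k_1=2r-2$ and $k_2=r-1$. A perfect matching is admissible, so the triple is critical, with $d^*=2r+3$ and $w=2$. The shortened Tamo--Barg code of Proposition \ref{PropTB} is only guaranteed distance $2r+2$. For distance $2r+3$ the field sizes are as follows.
\begin{center}
\begin{tabular}{|l|l|}\hline
Wang and Zhang \cite{WZ} & $2^{2r^2}$\\
Random choice \cite{Kha} & $O(n^{2r+3})$\\
Linearized Reed--Solomon codes \cite{MPK} & more than $r^{2r-1}$\\
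Theorem \ref{ThmPath} & $q^{21}\le n^{O(1)}$\\\hline
\end{tabular}
\end{center}
For $r=128$ we may take $q=2^{21}$, since $127\mid2^{21}-1$. This gives a $[32896,32385,259]$ LRC with symbols of $441$ bits, where Theorem \ref{ThmWZ} uses $32768$ bits.
\end{example}

\section{Field Size for the Case $n_1\le n_2$}\label{SecAll}
In the first two subsections $(n,k,r)$ is critical and $n_1\le n_2$. Thus $3\le n_1\le r$, and an admissible multigraph exists by Theorem \ref{ThmKha}. We prove one bound that is good for small groups and another that is good for few groups.

Both use Rado's theorem in its defect form \cite{Rado,Perfect}. For subspaces $V_1,\dots,V_{n_1}$ of a finite-dimensional vector space, the largest rank of a system $v_1\in V_1,\dots,v_{n_1}\in V_{n_1}$ equals
\begin{equation}\label{EqRado}
\min_{J\subseteq[n_1]}\Big(|J|+\dim\sum_{i\notin J}V_i\Big).
\end{equation}
We also use the fact that a nonzero polynomial of total degree less than $|\F|$ takes a nonzero value at some point over $\F$.

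\subsection{A Bound in Terms of $r$}
\begin{proposition}\label{PropSmall}
For every prime power $q\ge n^{6r}$ there is an $[n,k,d^*]$ LRC over $\F_q$.
\end{proposition}
\begin{proof}
Let $\ell_i$ have independent indeterminate entries on $S_i$ and zeros elsewhere. The $n_1\times n$ matrix with these rows has at most $(n+1)^r$ minors, each of degree at most $r$. So we can assign values in $\F_q$ such that every minor that is not the zero polynomial is nonzero. In particular $\ell_i$ has support $S_i$.

Let $|E|=z+1$. Apply (\ref{EqRado}) with $V_i=\F_q^{S_i\cap E}$. The rank of the $\ell_i$ on $E$ is $\min_J(|J|+|E\setminus U(J)|)$, which is at least $w+1$ by (\ref{EqU}). Write this rank as $w+a$ with $a\ge1$.

We count the sets $E$ with a given $a$. The private coordinates in $E$ belong to at most $w+a$ vertices. So $E$ lies in the set formed by all edges and the private coordinates of some $w+a$ vertices. That set has at most $(w+a)(r+1)+r$ elements, and $|E|>w(r+1)-r$. Hence $E$ omits at most $4ar$ of its elements. There are thus at most $2^{n_1}n^{4ar}\le n^{5ar}$ such sets $E$.

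Let $\mathcal H$ be spanned by the $\ell_i$ and $h$ independent uniformly random vectors. The vectors supported in $E$ and orthogonal to $\mathcal L$ form a space of dimension $h+1-a$. It contains fewer than $2q^{h-a}$ lines, and each line is orthogonal to all the random vectors with probability $q^{-h}$. So condition (2) of Lemma \ref{LemCrit} fails with probability at most $\sum_{a\ge1}2(n^{5r}/q)^a<1$.
\end{proof}

\subsection{A Bound in Terms of $n_1$}
Write $N=n_1$. A \emph{class} is either the set of private coordinates of a vertex or the set of edges between two given vertices. Every $S_i$ and every $U(J)$ is a union of classes. We first need a multigraph whose classes of each kind have nearly equal sizes.

\begin{lemma}\label{LemUnif}
Suppose $w\ge2$. There is an admissible multigraph with the following property. If $b$ is the least number of private coordinates of a vertex and $s$ is the least number of edges between two vertices, then
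\[
|U(J)|\le wb+\binom w2s+2N^4\qquad\text{for }|J|=w .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{AppUnif}.
\end{proof}

\begin{proposition}\label{PropFew}
There is an $[n,k,d^*]$ LRC over $\F_{q^M}$ for some prime $q\le n^{O(1)}$ and some $M\le4N^7+1$.
\end{proposition}
\begin{proof}
First suppose $w=1$, and let $q=q(z)$. By (\ref{EqU}), a vertex has at most $z$ private coordinates. Label those of vertex $i$ inside the coset $x^z=\gamma_i$ of $\Gamma_z$, with distinct $\gamma_i$. Label the edges by distinct elements of $\F_q^*$ outside these cosets. Let $\ell_i$ be $1$ on the private coordinates of $i$, be $(y^z-\gamma_j)/(\gamma_i-\gamma_j)$ at an edge $y$ joining $i$ and $j$, and vanish outside $S_i$. Then $\sum_i\ell_i=1$ and $\sum_i\gamma_i\ell_i=x^z$. Adding the $h=z-1$ vectors $x,\dots,x^{z-1}$ gives a space that contains all polynomials of degree at most $z$, so Lemma \ref{LemCrit} applies.

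Now suppose $w\ge2$, so that $N\ge4$. Take the multigraph of Lemma \ref{LemUnif}. We proceed in three steps.

\textbf{Step 1: labels.} Let $b'=b\max\{s,1\}$ and $q=q(b')$. In each private class choose a \emph{core} of $b$ coordinates and label it by a coset of $\Gamma_b$. If $s\ge1$, choose in each edge class a core of $s$ coordinates and label it by a coset of $\Gamma_s$. Label the other coordinates by single elements of $\F_q^*$. All labels can be made distinct, by using a separate coset of $\Gamma_{b'}$ for each core and each other coordinate.

For $T\subseteq\Omega$ put $\Pi_T=\prod_{y\in T}(x-y)$. If $|J|\le w$, then $\Pi_{U(J)}$ is a product of at most $w$ binomials $x^b-\gamma$, at most $\binom w2$ binomials $x^s-\gamma$, and at most $2N^4$ linear factors.

Let $\mathcal F_0$ be spanned by the polynomials $x^a\Pi_{U(J)}$ with $|J|\le w$ and $a\ge0$ whose degree lies in $[h+|J|,z]$. Let $\mathcal F$ be spanned by the functions
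\[
x^{z+w-ib-i's-i''},\qquad0\le i\le w,\quad0\le i'\le\tbinom w2,\quad0\le i''\le2N^4+2w .
\]
The factorization above shows that $x^c\mathcal F_0\subseteq\mathcal F$ for $0\le c\le w$.

On a private core $x^b$ is constant, and on an edge core $x^s$ is constant. A class has at most $2N^4$ coordinates outside its core, since it lies in some $U(J)$ with $|J|=w$. Also $2N^4+2w+1\le3N^4$. Hence $\dim\mathcal F|_T\le\frac12N^2\cdot3N^4+2N^4\le2N^6$ for a private class $T$, and $\dim\mathcal F|_T\le N\cdot3N^4+2N^4\le4N^5$ for an edge class $T$. Summing over all classes,
\begin{equation}\label{EqDim}
\sum_T\dim\mathcal F|_T\le4N^7 .
\end{equation}

\textbf{Step 2: one erasure set.} Let $W_i$ be the $\F_q$-span of the vectors $f\one_T$, where $f\in\mathcal F_0$ and $T\subseteq S_i$ is a class. For $|E|=z+1$ define
\[
\pi_E(\ell)=\Big(\sum_{y\in E}\frac{\ell(y)\,y^c}{\Pi_E'(y)}\Big)_{c=0}^{w}.
\]
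If $\deg f\le z$, then $\sum_{y\in E}f(y)/\Pi_E'(y)$ is the coefficient of $x^z$ in $f$, by Lagrange interpolation. Hence $\pi_E(\ell)=0$ exactly when $\ell$ agrees on $E$ with a polynomial of degree less than $h$.

Let $|J|\le w$. By (\ref{EqU}), there are polynomials $x^a\Pi_{U(J)}\in\mathcal F_0$ of each of the degrees $h+|J|,\dots,z$. They vanish on $U(J)$, so they lie in $\sum_{i\notin J}W_i$. Their degrees are distinct and lie in $[h,z]$, so their images under $\pi_E$ are independent. Thus
\[
|J|+\dim\sum_{i\notin J}\pi_E(W_i)\ge w+1,
\]
and this is trivial for $|J|>w$. By (\ref{EqRado}), there are $\ell_i\in W_i$ whose images under $\pi_E$ have rank $w+1$.

\textbf{Step 3: all erasure sets.} Write each $\ell_i$ in a fixed basis of $W_i$ with indeterminate coefficients. Let $M_E$ be the $N\times(w+1)$ matrix with rows $\pi_E(\ell_i)$. By Step 2 it has a nonzero minor of order $w+1$, which is a polynomial of degree $w+1$.

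Since $x^c\mathcal F_0\subseteq\mathcal F$, the matrix $M_E$ depends on $E$ only through the $\F_q$-linear forms
\[
f\longmapsto\sum_{y\in E\cap T}\frac{f(y)}{\Pi_E'(y)}
\]
on the spaces $\mathcal F|_T$. By (\ref{EqDim}), there are at most $q^{4N^7}$ different matrices $M_E$.

Take one nonzero minor of order $w+1$ from each of them. For each $y\in\Omega$ take also a linear form $\ell_i(y)$ with $y\in S_i$; it is nonzero because $x^z\in\mathcal F_0$. The product of all these polynomials has degree at most $(w+1)q^{4N^7}+n<q^{4N^7+1}$. So it is nonzero at some point over $\F_{q^M}$ with $M=4N^7+1$.

For the resulting $\ell_i$, let $\mathcal H$ be spanned by $\mathcal L$ and the polynomials of degree less than $h$. Then $\dim\mathcal H\le n_1+h=n-k$, and the supports of the $\ell_i$ cover $\Omega$. For every $E$ we have $\dim\mathcal H|_E=h+w+1=z+1$. Lemma \ref{LemCrit} completes the proof.
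\end{proof}

\subsection{Proof of Theorem \ref{ThmMain}}
Part (b) is Theorem \ref{ThmQuad} with $q=q(b)$. For fixed $r$, the prime number theorem for arithmetic progressions provides a suitable prime $q=O(n)$.

For (a) and (c) we may assume, by Proposition \ref{PropTB}, that the triple is critical. Then $1\le w\le d/r+1$. Suppose $n_1>n_2$.
\begin{itemize}
\item If $r\ge5$ and $w<2r$, apply Theorem \ref{ThmPath} with $q=q(r-1)$.
\item If $w\ge2r$, then $n_1>2n_2$. Apply Proposition \ref{PropLRS} with $q=q(1)$.
\item If $r\le4$, then either $n_1\ge2n_2$ and Proposition \ref{PropLRS} applies, or $n\le35$ and the field in Theorem \ref{ThmWZ} has bounded size.
\end{itemize}
In each case $Q(n,k,r)\le n^{O(\min\{w,r\})}$. Since $\min\{d/r+1,r\}\le1+\sqrt d$, this proves (a). Since $w\le n_1$, it also proves the first inequality of (c) for $n_1>n_2$.

For $n_1\le n_2$ that inequality follows from Propositions \ref{PropSmall} and \ref{PropFew}. Finally, $n_1r\le2n$ gives $\min\{r,n_1^7\}\le(rn_1)^{7/8}\le(2n)^{7/8}$. \qed

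\section{Conclusions}\label{SecCon}
The largest possible minimum distance of an LRC never requires a field of exponential size. For $n_1>n_2$ it is attained by explicit codes over a field of size $n^{O(\sqrt d)}$, and in general over a field of size $2^{O(n^{7/8}\log n)}$. The size is polynomial when $n/r$ or $r$ is bounded, when $k_2\ge k_1\lceil n_2/n_1\rceil$, and when $n_1>n_2$ and $d=O(r)$. We prove no lower bound on the field size. Whether a polynomial size always suffices remains open, even for $n_1>n_2$.

\appendices
\section{Proof of Lemma \ref{LemKey}}\label{AppKey}
Let $\rho$ be the dimension of the image of $\mathcal L$ in $\K^E/\mathcal R|_E$. The quotient has dimension $3w+1$. Let $\sigma$ raise every entry of a vector to the $q$th power. All labels lie in $\F_q$, so $\sigma$ preserves $\mathcal R$. The elements $\theta,\theta^q,\theta^{q^2}$ are distinct. Put $E_A=E\cap A$.

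\textbf{Case 1: $|E_A|\le\tau$.} The spaces $\mathcal L$, $\sigma\mathcal L$ and $\sigma^2\mathcal L$ all have images of dimension $\rho$. Inverting a $3\times3$ Vandermonde matrix shows that their sum contains every $\one_{A_i}$ and the indicator of every link. So the sum contains every $x^a$ with $b\mid a$.

Together with $\mathcal R$, it therefore contains all polynomials of degree at most $\tau$. These give every function on $E_A$, and the indicators of links supply the remaining coordinates of $E$. Hence $3\rho\ge3w+1$, that is, $\rho\ge w+1$.

\textbf{Case 2: $|E_A|>\tau$.} Let $K$ be the space of all $\kappa\in\K^{n_1}$ for which $\sum_i\kappa_i\one_{A_i}$ agrees on $E_A$ with some polynomial $f_\kappa\in\mathcal R$. This polynomial is unique, because its degree is less than $|E_A|$. Consequently $\sigma K=K$ and $f_{\sigma\kappa}=\sigma f_\kappa$. Let $c$ be the codimension of $K$.

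If $P\ne0$ is a polynomial with $b\deg P<|E_A|$, then $(P(\gamma_i))_i\notin K$. Otherwise $P(x^b)-f$ would vanish on $E_A$ for some $f\in\mathcal R$. This difference has degree less than $|E_A|$, and it is nonzero because no exponent in $\mathcal R$ is divisible by $b$. The polynomials $P$ with $b\deg P<|E_A|$, together with zero, form a space of dimension $\lceil|E_A|/b\rceil$. Thus
\begin{equation}\label{EqEA}
|E_A|\le cb .
\end{equation}

Let $K'$ be the space of all $\kappa$ with $(\sum_i\kappa_i\ell_i)|_E\in\mathcal R|_E$. Its codimension is $\rho$, and $K'\subseteq K$. Suppose, for a contradiction, that $\rho\le w$, and put $a=w-c\ge0$. Each space $\sigma^tK'$ has codimension $\rho-c\le a$ in $K$. So
\[
K''=K'\cap\sigma K'\cap\sigma^2K'
\]
has codimension at most $c+3a=w+2a$ in $\K^{n_1}$.

Let $\kappa\in K''$ and let $y\in E$ be a link, say $y=y_i^-=y_j^+$. If $y$ lies in only one group, omit the term of the other in what follows. For $t=0,1,2$ we have $\sigma^{-t}\kappa\in K'$. Evaluating the defining condition of $K'$ at $y$ and applying $\sigma^t$ gives
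\[
\theta^{q^t}\kappa_i+\theta^{2q^t}\kappa_j=f_\kappa(y).
\]
A polynomial of degree at most two with three distinct roots is zero, so $\kappa_i=\kappa_j=0$.

Let $J$ be the set of vertices whose group contains a link of $E$. We have shown that every vector of $K''$ vanishes on $J$. Hence $|J|\le w+2a$. Since $E\cap Y\subseteq U(J)$, inequality (\ref{EqLinks}) gives $|E\cap Y|\le\epsilon+4a$. With (\ref{EqEA}) and $b\ge4$, we obtain
\[
|E|\le(w-a)b+\epsilon+4a=z-a(b-4)\le z .
\]
This contradicts $|E|=z+1$. \qed

\section{Proof of Lemma \ref{LemUnif}}\label{AppUnif}
Write $t=k_1\ge2$, so that $N=t+w$. Among the loopless multigraphs on $[N]$ with $n_2$ edges, choose one that minimizes the largest number of edges spanned by $t$ vertices. It is admissible.

Let $\bar s=n_2/\binom N2$, and let $\bar s+x_{ij}$ be the number of edges between $i$ and $j$. Put $x_i=\sum_{j\ne i}x_{ij}$ and $X(I)=\sum_{\{i,j\}\subseteq I}x_{ij}$. The $x_{ij}$ sum to zero. Comparison with a multigraph whose multiplicities are all $\lfloor\bar s\rfloor$ or $\lceil\bar s\rceil$ shows that $X(I)\le\Delta:=\binom t2$ whenever $|I|=t$.

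Let $I$ be a uniformly random set of $t$ vertices, and write $X=X(I)$. Then $\mathbb EX=0$. Applying $X\le\Delta$ to an event $\mathcal A$ and to its complement gives $|\mathbb E[X\one_{\mathcal A}]|\le\Delta$.

Let $p_c$ be the probability that $c$ given vertices all lie in $I$. Sorting the pairs by their intersection with $\{i\}$ or $\{i,j\}$, we get
\begin{align*}
\mathbb E[X\one_{i\in I}]&=(p_2-p_3)x_i,\\
\mathbb E[X\one_{i,j\in I}]&=(p_2-2p_3+p_4)x_{ij}+(p_3-p_4)(x_i+x_j).
\end{align*}
Here $0\le p_3-p_4\le p_2-p_3$, and
\begin{align*}
p_2-p_3&=\frac{t(t-1)w}{N(N-1)(N-2)}\ge\frac{2\Delta w}{N^3},\\
p_2-2p_3+p_4&=\frac{t(t-1)w(w-1)}{N(N-1)(N-2)(N-3)}\ge\frac{4\Delta\binom w2}{N^4}.
\end{align*}
The first identity gives $|x_i|\le N^3/(2w)$ and $(p_3-p_4)|x_i|\le\Delta$. The second then gives $(p_2-2p_3+p_4)|x_{ij}|\le3\Delta$, so $|x_{ij}|\le3N^4/\big(4\binom w2\big)$.

Vertex $i$ has $r+1-(N-1)\bar s-x_i$ private coordinates. Hence every private class has size at most $b+N^3/w$, and every edge class has size at most $s+3N^4/\big(2\binom w2\big)$. For $|J|=w$, the set $U(J)$ consists of $w$ private classes and $\binom w2$ edge classes. Therefore
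\[
|U(J)|-wb-\binom w2s\le N^3+\tfrac32N^4\le2N^4 . \qquad\qed
\]

\end{document}
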